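# The limits of prior concentration

Claude

*Autonomous unpublished manuscript*

**Abstract**

Shrinkage priors are often compared through the mass they give to balls around sparse vectors. We ask how much these probabilities, known exactly, reveal about the posterior. We work in the normal means problem in dimension $n$, with at most $q\le n^\beta$ signals ($\beta<1$), each of size at most $n$, and with priors whose concentration has the best possible order. Call two priors *$k$-twins* if they give the same mass to every ball with a $k$-sparse center. For $k$ up to a small multiple of $\sqrt{nq\log n}$, we construct twins such that one posterior attains the minimax squared radius $q\log n$, while the other stays at squared distance of order $\sqrt{nq\log n}$, the worst possible. For $k$ above a large multiple, all twins have asymptotically the same posterior distribution of the error. Among symmetric priors, meaning those invariant under permutations and sign changes, the transition occurs at $n^{1/4}q^{3/4}$, up to logarithmic factors. Finally, every symmetric prior with concentration of the best order has a minimax $q$-twin, which need not be symmetric. This includes standard global-local priors that are not themselves minimax.

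## 1. Introduction

A prior on thousands of coefficients is hard to assess. Its one-dimensional marginals are easy to plot, but the posterior depends on the joint law. It would be convenient to have a summary of that law which can be computed without data and which predicts how the posterior behaves under sparsity.

Bhattacharya, Pati, Pillai and Dunson [4] proposed prior concentration for this role: the probabilities $\Pi(\|\theta-\theta_0\|\le t)$ for sparse $\theta_0$. They used upper and lower bounds on these probabilities to argue that the Bayesian lasso is suboptimal; see also [6]. They also offered high concentration as evidence that Dirichlet–Laplace priors are optimal, and left tight bounds for polynomial-tailed priors to future work. Here we ask how far this program could go if every such probability were known exactly.

It is classical that a lower bound on prior mass does not suffice for posterior consistency [3]. General contraction theorems add a testing condition [14], whose own limitations are studied in [16]. Tempering the likelihood removes the need for tests [7]. Later work on ordinary posteriors in the normal means problem uses the particular form of the prior, as for Dirichlet–Laplace priors [5], product priors [20, 22] and the hierarchical horseshoe [23]. Learning a hyperparameter can also spoil the rate [11]. These results leave open whether the full collection of ball probabilities determines the rate. That collection is much richer than a prior mass bound: with $k$-sparse centers, it determines the joint law of the norm and any $k$ coordinates.

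We find the sparsity of the centers at which ball probabilities begin to determine the posterior error, for priors with concentration of optimal order. It exceeds the sparsity of the truth by a power of $n$. With a single signal, the centers need of order $\sqrt{n\log n}$ non-zero entries. If the priors are known to be symmetric, $n^{1/4}$ entries are necessary and sufficient, up to logarithms. Below these thresholds, identical ball probabilities are compatible with both the best and the worst rate available to such priors. We know of no earlier determination of either threshold.

Several tools come from other subjects. Moment matching for Gaussian mixtures is standard in minimax theory [10]. The link between equal low-order marginals and polynomial approximation appears in [8]. Codes were used in [17] to show that low-degree information can mislead in the absence of symmetry. Our expansion of a permutation mixture, and the use of Banach's theorem to bound its terms, follow ideas of Han and Niles-Weed [15]. Further credits accompany the proofs.

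## 2. Preliminaries

We observe
$$
y=\theta_0+\varepsilon,\qquad \varepsilon\sim \mathrm N_n(0,\mathrm I_n).
$$
Let $l_0[k;n]$ be the set of vectors in $\mathbb R^n$ with at most $k$ non-zero entries, and let $\|\cdot\|$ be the Euclidean norm. Throughout, $\beta\in(0,1)$ is fixed, $1\le q=q_n\le n^\beta$, and
$$
L=\log n,\qquad K=qL,\qquad m=\sqrt{nK},\qquad \Theta=\{\theta_0\in l_0[q;n]:\|\theta_0\|_\infty\le n\}.
$$
Both $K/m$ and $m/n$ tend to zero polynomially fast. The minimax squared error over $\Theta$ has order $q\log(n/q)\asymp K$ [13].

Priors may depend on $n$ and $q$, and all statements are for large $n$. The constants $c,C$ may change from line to line. We write *w.h.p.* for "with probability tending to one, uniformly in $\theta_0\in\Theta$".

A prior $\Pi$ is **minimax** if, for some constant $M$,
$$
\sup_{\theta_0\in\Theta}\mathbb E_{\theta_0}\Pi(\|\theta-\theta_0\|^2>MK\mid y)\to0 .
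$$
It is **well concentrated**, with constant $A\ge1$, if
$$
\Pi(\|\theta-\theta_0\|^2\le AK)\ge e^{-AK}\qquad\text{for all }\theta_0\in\Theta. \tag{1}
$$
The order of the exponent cannot be improved, since $\Theta$ contains the centers of $n^{q/2}$ disjoint balls of this radius. A prior is **symmetric** if it is invariant under permutations and sign changes of the coordinates. All global-local and Dirichlet–Laplace priors in [4] are symmetric.

Two priors are **$k$-twins** if
$$
\Pi_1(\|\theta-a\|\le t)=\Pi_2(\|\theta-a\|\le t)\qquad\text{for all }a\in l_0[k;n],\ t\ge0 .
$$

**Lemma 2.1.** *Two priors are $k$-twins if and only if $(\theta_S,\|\theta\|)$ has the same law under both whenever $|S|\le k$.*

*Proof.* For $a$ supported on $S$, the ball probabilities about $a$ are equivalent to the law of $\|\theta\|^2-2\langle a_S,\theta_S\rangle$. This gives one direction. For the other, these laws give the characteristic function of $(\|\theta\|^2,\theta_S)$ at all points $(s,-2sa_S)$ with $s\neq0$. Such points are dense. ∎

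## 3. Posterior information in prior concentration

### 3.1 Motivation

The posterior lower bounds in [4] rest on a lemma from [12] that compares the prior masses of two balls about $\theta_0$. Any argument that uses only such masses reaches the same conclusion for two $q$-twins. Differences between the posteriors of twins therefore limit every argument of this kind.

We first record what (1) guarantees. This is the usual testing argument [14], applied with a chi-square test.

**Proposition 3.1.** *If $\Pi$ is well concentrated with constant $A$, then*
$$
\sup_{\theta_0\in\Theta}\mathbb E_{\theta_0}\Pi\big(\|\theta-\theta_0\|^2>(4A+6)m\mid y\big)\to0 .
$$

The worst-case squared radius of a well concentrated prior thus has order between $K$ and $m$. We call $(\Pi_1,\Pi_2)$ an **extreme pair** if both priors are well concentrated, $\Pi_2$ is minimax, and
$$
\sup_{\theta_0\in\Theta}\mathbb E_{\theta_0}\Pi_1(\|\theta-\theta_0\|^2<m/2\mid y)\to0 .
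$$
In particular, $\Pi_1$ fails at every point of $\Theta$.

For the opposite behavior, let $\mathcal L_i$ be the law of $\|\theta-\theta_0\|$ under $\Pi_i(\cdot\mid y)$. We say that the two posterior errors **merge** if
$$
\sup_{\theta_0\in\Theta}\mathbb E_{\theta_0}\|\mathcal L_1-\mathcal L_2\|_{\mathrm{TV}}\to0 .
$$
Priors whose posterior errors merge have the same contraction radii, constants included.

### 3.2 Arbitrary priors

**Theorem 3.2.** *In the setting of Section 2, there are an absolute constant $c>0$ and a constant $C=C(A)$ with the following properties.*

1. *If $k\le c\sqrt{nq\log n}$, there is an extreme pair of $k$-twins.*
2. *If $k\ge C\sqrt{nq\log n}$, the posterior errors merge for any two $k$-twins that are well concentrated with constant $A$.*

The first part shows that Proposition 3.1 is sharp. By Lemma 2.1, the two priors also share every $k$-dimensional marginal. They therefore agree in their tails, their behavior at zero, and their dependence structure up to order $k$.

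### 3.3 Symmetric priors

The construction for Theorem 3.2 treats the coordinates unequally, which a default prior would not do. Symmetry lowers the threshold, but leaves it polynomially larger than $q$.

**Theorem 3.3.** *In the setting of Section 2, there are an absolute constant $c>0$ and a constant $C=C(A)$ with the following properties.*

1. *If $k\le c\,n^{1/4}q^{3/4}(\log n)^{-1/4}$, there is an extreme pair of symmetric $k$-twins.*
2. *If $k\ge C\,n^{1/4}q^{3/4}(\log n)^{3}$, the posterior errors merge for any two symmetric $k$-twins that are well concentrated with constant $A$.*

The exponent has a simple source. A vector of squared norm $m$ can hide in the noise if it is spread evenly over the coordinates. It is exposed once about $q$ of its entries are a large multiple of $\sqrt L$, and it has room for about $m/L$ such entries. Marginals of order $k$ see the number of large entries only through polynomials of degree $k$. Resolving a threshold at $q$ in a range of length $m/L$ takes degree about $\sqrt{qm/L}$, as in Paturi's theorem [19]. The main work is to show that no other symmetric construction does substantially better. We have not closed the logarithmic gap between the two parts.

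## 4. Minimax twins of shrinkage priors

The extreme pairs above are discrete priors built for the purpose. We now turn to priors in common use. Under a symmetric prior, $\theta$ is obtained by applying a uniformly random signed permutation to its ordered absolute values. Drawing that permutation from a suitable small set preserves the ball probabilities and can change the posterior rate.

**Theorem 4.1.** *Every symmetric, well concentrated prior has a minimax $q$-twin under which the ordered absolute values of $\theta$ keep their joint law.*

This applies to the polynomial-tailed case left open in [4]. As there, let $\mathcal F$ be the class of bounded densities on $(0,\infty)$ that are bounded away from zero on $(0,1)$.

**Proposition 4.2.** *Let $\theta_j=\sqrt\tau Z_j$, where $\tau$ has a fixed density in $\mathcal F$. Let the $Z_j$ be i.i.d., independent of $\tau$, with a fixed even density $\mathcal K$. Assume that $\mathcal K(x)\ge c|x|^{-\alpha}$ for $|x|\ge1$ and that $\mathbb E|Z_1|^\delta<\infty$, for some $c,\alpha,\delta>0$.*

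1. *The prior is well concentrated, and hence has a minimax $q$-twin.*
2. *If also $\mathbb EZ_1^4<\infty$, then $\mathbb E_0\Pi(\|\theta\|^2\le r_n\mid y)\to0$ for every $r_n=o(\sqrt n)$.*

The first part covers the horseshoe, generalized double Pareto and Student kernels. The elementary second part supplies a familiar example: for $\beta<1/2$, the prior with a Student kernel on five degrees of freedom is polynomially suboptimal, while its twin is minimax. No criterion that is valid for all priors and uses only balls with $q$-sparse centers can detect this failure.

The twin need not be symmetric. Our results do not exclude criteria that use global-local structure in addition to ball probabilities.

## 5. Proofs of the results in Sections 3 and 4

Write $h=\theta-\theta_0$ and
$$
\Lambda_x=e^{\langle x,\varepsilon\rangle-\|x\|^2/2},\qquad \Lambda_\mu=\int\Lambda_x\,\mu(dx).
$$
The posterior is proportional to $\Lambda_h\,\Pi(d\theta)$. For any set $\mathcal E$ of noise vectors, $\mathbb E[\Lambda_x1_{\mathcal E}]=\mathbb P(x+\varepsilon\in\mathcal E)$.

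### 5.1 Proof of Proposition 3.1

Let $\bar h$ be the prior mean of $h$ conditional on the ball in (1). Jensen's inequality gives $\int\Lambda_h\,d\Pi\ge\exp(\langle\bar h,\varepsilon\rangle-3AK/2)$. Since $\|\bar h\|^2\le AK$,
$$
\int\Lambda_h\,d\Pi\ge e^{-2AK}\quad\text{w.h.p.} \tag{2}
$$

In any dimension $p\le n$, the event $\mathcal E_1=\{\|\varepsilon\|^2\le p+m\}$ has probability tending to one. A Chernoff bound with $s=m/n$ gives
$$
\mathbb E[\Lambda_x1_{\mathcal E_1}]
\le\exp\Big\{s(p+m)-\frac p2\log(1+2s)-\frac{s\|x\|^2}{1+2s}\Big\}
\le\exp\Big\{2K-\frac{K\|x\|^2}{2m}\Big\}. \tag{3}
$$
For $\|x\|^2>(4A+6)m$, this is at most $e^{-(2A+1)K}$. Take $p=n$, integrate over the prior and use (2). ∎

### 5.2 Proof of the second parts of Theorems 3.2 and 3.3

Both statements reduce to a comparison of two measures on a sphere. In the following lemma and its proof, $\varepsilon$ has dimension $p=n-q$.

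**Lemma 5.1.** *For every $B\ge1$ there are a constant $C$ and events $\mathcal E$, with probability tending to one, for which the following holds. Let $\mu_1,\mu_2$ be probability measures on the same centered sphere in $\mathbb R^p$, with equal $k$-dimensional marginals. Suppose that either*

*(a) $k\ge Cm$, or*

*(b) both measures are symmetric and $k\ge Cn^{1/4}q^{3/4}L^3$.*

*Then $\mathbb E\big[|\Lambda_{\mu_1}-\Lambda_{\mu_2}|1_{\mathcal E}\big]\le4e^{-BK}$.*

To deduce the theorems, choose a set $S$ of size $q$ containing the support of $\theta_0$. Put $z=(\theta_S,\|\theta_{S^c}\|)$. By Lemma 2.1, $z$ has the same law $\nu$ under both priors. For $\nu$-almost every $z$, the conditional laws $\mu_i^z$ of $\theta_{S^c}$ lie on the same sphere and have equal $(k-q)$-dimensional marginals. They are symmetric if the priors are. Replacing $k$ by $k-q$ is harmless, because $q$ is negligible against both thresholds.

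The posterior density of $z$ with respect to $\nu$ is proportional to
$$
f_i(z)=\Lambda_{h_S}(\varepsilon_S)\,\Lambda_{\mu_i^z}(\varepsilon_{S^c}).
$$
The first factor has mean one and is independent of $\varepsilon_{S^c}$. Lemma 5.1 with $B=2A+1$ therefore gives
$$
\mathbb E\Big[1_{\mathcal E}(\varepsilon_{S^c})\int|f_1-f_2|\,d\nu\Big]\le4e^{-(2A+1)K}.
$$
The total variation distance between the two posteriors of $z$ is at most $\int|f_1-f_2|\,d\nu\big/\int f_1\,d\nu$. By (2), its expectation tends to zero uniformly on $\Theta$. Finally, $\|h\|$ is a function of $z$. ∎

### 5.3 Proof of Lemma 5.1

Put $R=(2B+4)m$. We will take $\mathcal E\subset\mathcal E_1$. If the squared radius of the sphere exceeds $R$, the result follows from (3). Assume from now on that it is at most $R$.

**Case (a).** We have $\mathbb E\Lambda_x\Lambda_{x'}=e^{\langle x,x'\rangle}$, and the moments of $\mu_1$ and $\mu_2$ agree up to degree $k$. For $k\ge e^2R$,
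$$
\mathbb E(\Lambda_{\mu_1}-\Lambda_{\mu_2})^2
=\sum_{d>k}\frac1{d!}\iint\langle x,x'\rangle^d\,d(\mu_1-\mu_2)^{\otimes2}
\le4\sum_{d>k}\Big(\frac{eR}{d}\Big)^d\le4e^{-k}.
$$
The Cauchy–Schwarz inequality finishes this case.

**Case (b).** Let $\bar\Lambda_x$ be the average of $\Lambda_{gx}$ over all signed permutations $g$. By symmetry, $\Lambda_{\mu_i}=\int\bar\Lambda_x\,d\mu_i$.

We will approximate $\bar\Lambda_x$ by a sum of functions of few coordinates of $x$. The approximation uses an additive statistic $X(x)$. When $X$ is small, a short expansion of $\bar\Lambda_x$ is accurate. When $X$ is large, $\bar\Lambda_x$ is negligible.

*Step 1: the expansion.* Let $\psi_a(t)=e^{-a^2/2}\cosh(at)-1$, applied to vectors entrywise. For $v_1,\dots,v_d\in\mathbb R^p$, define
$$
F_d(v_1,\dots,v_d)=\sum_{i_1,\dots,i_d\text{ distinct}}v_1(i_1)\cdots v_d(i_d).
$$
Averaging over signs turns $\Lambda_x$ into $\prod_j\{1+\psi_{x_j}(\varepsilon_j)\}$. Averaging next over permutations gives $\bar\Lambda_x=\sum_{d=0}^pH_d(x)$, where $H_0=1$ and
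$$
H_d(x)=\frac{(p-d)!}{p!}\sum_{j_1<\dots<j_d}F_d\big(\psi_{x_{j_1}}(\varepsilon),\dots,\psi_{x_{j_d}}(\varepsilon)\big).
$$
The next bound is proved in the Appendix.

**Lemma 5.2.** *Let $[v]_d=\min\{\|v\|_1,\ |\sum_iv(i)|+\sqrt d\,\|v\|\}$. Then*
$$
|F_d(v_1,\dots,v_d)|\le9^d\prod_{l=1}^d[v_l]_d .
$$

For $t\ge0$, let $G(t)=\mathbb P(|\varepsilon_1|>t)$ and $v_t(i)=1\{|\varepsilon_i|>t\}-G(t)$. The derivative $\psi_a'$ is non-negative and non-decreasing on $[0,\infty)$. Since $\mathbb E\psi_a(\varepsilon_1)=0$,
$$
\psi_a(\varepsilon)=\int_0^\infty\psi_a'(t)\,v_t\,dt,\qquad
\int_0^\infty\psi_a'(t)G(t)\,dt=1-e^{-a^2/2}. \tag{4}
$$
Define
$$
w(t)=\min\Big\{1,\sqrt{\tfrac{K}{pG(t)}}\Big\},\qquad
\omega(a)=\int_0^\infty\psi_a'(t)G(t)w(t)\,dt,\qquad
X(x)=\sum_{j=1}^p\omega(x_j).
$$
By (4), $0\le\omega(a)\le a^2/2$. Hence $0\le X\le R$ on the sphere.

*Step 2: bounds on the terms.* Let $Y(t)=\#\{i:|\varepsilon_i|>t\}$ and $\lambda=L^{1/4}$. Let $\mathcal E_2$ be the event that
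$$
Y(t)\le\lambda pG(t)\ \text{ for all }t,\qquad
|Y(t)-pG(t)|\le\lambda\sqrt{KpG(t)}\ \text{ whenever }pG(t)\ge K .
$$
The process $Y(t)/\{pG(t)\}$ is a non-negative martingale in $t$, with mean one and variance at most $1/\{pG(t)\}$. By Doob's inequalities, the first condition fails with probability at most $1/\lambda$. The second fails on a block $\{t:s\le G(t)\le2s\}$ with probability at most $2/(\lambda^2K)$. At most $2L\le2K$ blocks are needed, so $\mathbb P(\mathcal E_2)\to1$.

On $\mathcal E_2$ we have $\|v_t\|^2\le\|v_t\|_1\le2\lambda pG(t)$. Use the first entry of the minimum defining $[v_t]_d$ when $pG(t)<K$, and the second otherwise. This gives
$$
[v_t]_d\le3\lambda\sqrt{\max(1,d/K)}\;pG(t)w(t).
$$
Insert (4) into $H_d$ and apply Lemma 5.2 under the integrals. We also use
$$
\frac{(p-d)!}{p!}\le\Big(\frac ep\Big)^d,\qquad
\sum_{j_1<\dots<j_d}\prod_l\omega(x_{j_l})\le\frac{X^d}{d!}\le\Big(\frac{eX}{d}\Big)^d .
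$$
Since $27e^2<200$, on $\mathcal E_2$ we obtain, for all $x$ and all $d\ge1$,
$$
|H_d(x)|\le\bigg(\frac{200\,\lambda X(x)}{\sqrt{d\min(d,K)}}\bigg)^d. \tag{5}
$$

*Step 3: a test against large $X$.* Let $W=\sum_iw(|\varepsilon_i|)$. The variable $G(|\varepsilon_1|)$ is uniform, so
$$
\bar w:=\mathbb Ew(|\varepsilon_1|)\le2\sqrt{K/p},\qquad
p\,\mathbb Ew(|\varepsilon_1|)^2=K\{1+\log(p/K)\}\le KL .
$$
By Chebyshev's inequality, $\mathcal E_3=\{W\le p\bar w+K\sqrt L\}$ has probability at least $1-1/K$.

Let $\Delta(a)=\mathbb Ew(|a+\varepsilon_1|)-\bar w$. By a change of measure and (4),
$$
\Delta(a)=\mathbb E[\psi_a(\varepsilon_1)w(|\varepsilon_1|)]
=\int_0^\infty\psi_a'(t)G(t)\Big\{\mathbb E\big[w(|\varepsilon_1|)\,\big|\,|\varepsilon_1|>t\big]-\bar w\Big\}dt .
$$
The expression in braces is non-negative, because $w$ is non-decreasing. For $t\ge2$ we have $G(t)<1/16$, so $w(t)\ge2\bar w$ and that expression is at least $w(t)/2$. Since $\psi_a'w$ is non-decreasing,
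$$
\int_0^2\psi_a'Gw\le G(4)^{-1}\int_2^4\psi_a'Gw .
$$
It follows that $\Delta(a)\ge c_0\,\omega(a)$ for an absolute constant $c_0>0$.

Put $X_0=32BK\sqrt L/c_0$, and suppose that $X(x)\ge X_0$. Then $\Delta:=\sum_j\Delta(x_j)\ge32BK\sqrt L$. The function $2w-w^2$ is non-decreasing, and $|a+\varepsilon_1|$ is stochastically larger than $|\varepsilon_1|$. Therefore
$$
\sum_j\mathbb Ew(|x_j+\varepsilon_j|)^2\le KL+2\Delta .
$$
A sum of independent non-negative variables $V_j$ falls $u$ or more below its mean with probability at most $\exp\{-u^2/(2\sum_j\mathbb EV_j^2)\}$. This is the Chernoff bound obtained from $e^{-v}\le1-v+v^2/2$ for $v\ge0$. Taking $u=\Delta/2$, and using the invariance of $\mathcal E_3$ under signed permutations, we find
$$
\mathbb E[\bar\Lambda_x1_{\mathcal E_3}]\le\exp\Big\{-\frac{\Delta^2}{8KL+16\Delta}\Big\}\le e^{-BK}
\qquad\text{if }X(x)\ge X_0. \tag{6}
$$

*Step 4: joining the two ranges.* We use a polynomial cutoff of a standard kind, also proved in the Appendix.

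**Lemma 5.3.** *Let $R\ge4X_0>0$, and let $J$ be a positive integer. There is a polynomial $Q$ of degree at most $4J\sqrt{R/X_0}$ such that $0\le Q\le1$ on $[0,R]$, $Q\ge1-e^{-J}$ on $[0,X_0]$, and $Q\le e^{-J}$ on $[64X_0,R]$.*

The lemma applies because $R/X_0\to\infty$. Take
$$
D=\big\lceil(12800e\lambda X_0)^2/K\big\rceil\asymp KL^{3/2},\qquad J=\lceil3DL\rceil,\qquad
P(x)=Q(X(x))\sum_{d\le D}H_d(x).
$$
For fixed $\varepsilon$, $P$ is a sum of functions each involving at most
$$
D+4J\sqrt{R/X_0}\le CKL^{5/2}\Big(\frac{m}{K\sqrt L}\Big)^{1/2}=Cn^{1/4}q^{3/4}L^3
$$
coordinates of $x$. Under (b), therefore, $\int P\,d\mu_1=\int P\,d\mu_2$.

Work on $\mathcal E_2$. By (5), $\sum_{d>D}|H_d|\le e^{-D}$ when $X\le64X_0$. Since $200\lambda R\le n$, (5) also gives $\sum_{d\le D}|H_d|\le n^{2D}$ on the whole sphere.

For $X\le64X_0$, use the identity $\bar\Lambda_x-P=(1-Q)\bar\Lambda_x+Q\sum_{d>D}H_d$. For larger $X$, use $|P|\le e^{-J}n^{2D}\le e^{-D}$. We get
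$$
|\bar\Lambda_x-P(x)|\le e^{-D}+\bar\Lambda_x\big(e^{-J}+1\{X(x)>X_0\}\big).
$$
Set $\mathcal E=\mathcal E_1\cap\mathcal E_2\cap\mathcal E_3$. By (6) and $\mathbb E\bar\Lambda_x=1$,
$$
\mathbb E\big[|\bar\Lambda_x-P(x)|1_{\mathcal E}\big]\le2e^{-BK}
$$
for every $x$ on the sphere. Integrating against $\mu_1$ and $\mu_2$ completes the proof. ∎

### 5.4 A template for extreme pairs

Let $\Gamma$ be uniform on $\Theta\cap\mathbb Z^n$, a set of at most $n^q(2n+1)^q\le e^{3K}$ points. Let $\eta=\sqrt{m/n}$, so that $n\eta^4=K$, and let $U$ be uniform on the cube $\{\pm\eta\}^n$. The inequality $\log\cosh t\ge t^2/2-t^4/12$ gives
$$
\log\Lambda_U\ge\frac{\eta^2}{2}(\|\varepsilon\|^2-n)-\frac{\eta^4}{12}\sum_j\varepsilon_j^4\ge-K\quad\text{w.h.p.} \tag{7}
$$
Indeed, the first term is $O_{\mathbb P}(\sqrt K)$, and $\sum_j\varepsilon_j^4\le4n$ w.h.p.

**Lemma 5.4.** *Let $\Xi_1,\Xi_2$ be probability measures on $\{\xi:\|\xi\|^2=m,\ \|\xi\|_\infty^2\le m/(4q)\}$ with equal $(k+q)$-dimensional marginals. Suppose that, w.h.p.,*
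$$
\int_{\{\pm\eta\}^n}\Lambda_\xi\,d\Xi_1\ge e^{-4K},\qquad
\int\Lambda_{\theta-\theta_0}\,d(\Gamma*\Xi_2)\le e^{-15K}. \tag{8}
$$
*Then the priors*
$$
\Pi_i=e^{-10K}\Gamma+(1-e^{-10K})\,\Gamma*\Xi_i,\qquad i=1,2,
$$
*form an extreme pair of $k$-twins. They are symmetric if the $\Xi_i$ are.*

*Proof.* Let $\gamma\in\Theta$ and $a\in l_0[k;n]$. Then
$$
\|\gamma+\xi-a\|^2=m+2\langle\xi,\gamma-a\rangle+\|\gamma-a\|^2
$$
involves at most $k+q$ coordinates of $\xi$. So the priors are $k$-twins. Discarding the supports of $\gamma$ and $\theta_0$ also shows that
$$
\|\gamma+\xi-\theta_0\|^2\ge m-2q\|\xi\|_\infty^2\ge m/2. \tag{9}
$$

Round $\theta_0$ toward zero to get $\gamma_0\in\Theta\cap\mathbb Z^n$, and put $u=\gamma_0-\theta_0$. Then $\|u\|^2\le\|u\|_1\le q$ and $\Pi_i(\{\gamma_0\})\ge e^{-13K}$. Both priors are thus well concentrated. Moreover, $\Lambda_u\ge e^{q-K}$ w.h.p.

Consider $\Pi_1$. For $\xi$ in the cube, $\Lambda_{u+\xi}=\Lambda_u\Lambda_\xi e^{-\langle u,\xi\rangle}\ge e^{-q}\Lambda_u\Lambda_\xi$. By (8), the second component contributes at least $e^{-8K}/2$ to $\int\Lambda_h\,d\Pi_1$ w.h.p. By Markov's inequality, the first contributes at most $e^{-9K}$ w.h.p. The posterior selects the second component, where (9) holds.

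For $\Pi_2$, the first component contributes at least $e^{-14K}$ and the second at most $e^{-15K}$, w.h.p. It remains to show that $\Gamma$ is minimax. A union bound shows that, w.h.p., $\langle h,\varepsilon\rangle\le3\sqrt K\|h\|$ throughout its support. Then $\Lambda_h\le e^{-8K}$ whenever $\|h\|\ge8\sqrt K$, while $\int\Lambda_h\,d\Gamma\ge e^{-4K}$. ∎

### 5.5 Proof of the first part of Theorem 3.2

We first thin the cube without losing much likelihood, by a soft covering argument in the spirit of [24]. We then thin it further while preserving marginals, using Carathéodory's theorem as in [18].

Partition the coordinates into $d=\lceil4000m\rceil$ blocks of size at most $2n/d$, and let $b(j)$ be the block containing $j$. For $s\in\{\pm1\}^n$, let $U_s$ be the law of $(\eta s_j\sigma_{b(j)})_{j\le n}$, where $\sigma$ is uniform on $\{\pm1\}^d$. Then
$$
\Lambda_{U_s}=e^{-m/2}\prod_b\cosh\Big(\eta\sum_{j\in b}s_j\varepsilon_j\Big).
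$$
For uniform $s$ and fixed $\varepsilon$, its mean is $\Lambda_U$. With $v_b=\eta^2\sum_{j\in b}\varepsilon_j^2$, its second moment satisfies
$$
\mathbb E_s\Lambda_{U_s}^2\le e^{-m}\prod_b\frac{1+e^{2v_b}}2\le\exp\Big\{\sum_bv_b-m+\frac12\sum_bv_b^2\Big\}.
$$
W.h.p. we have $\sum_bv_b-m\le K$ and
$$
\sum_bv_b^2\le\frac{2n}{d}\,\eta^4\sum_j\varepsilon_j^4\le\frac{8m^2}{d}.
$$
The second moment is then at most $e^{K+m/1000}$.

Draw $T=\lceil e^{m/500}\rceil$ independent uniform sign vectors $s^1,\dots,s^T$, and put $\Xi_1=T^{-1}\sum_lU_{s^l}$. For $\varepsilon$ satisfying (7) and the preceding bounds, $\Lambda_{\Xi_1}$ has mean at least $e^{-K}$ and variance at most $e^{K-m/1000}=o(e^{-2K})$. By Chebyshev's inequality and Fubini's theorem, some fixed choice of $s^1,\dots,s^T$ gives $\Lambda_{\Xi_1}\ge e^{-K}/2$ w.h.p. This implies the first condition in (8).

Choose an absolute constant $c_1>0$ so small that $k'=\lfloor c_1m\rfloor$ satisfies $(ed/k')^{k'}\le e^{m/500}$. A law on $\{\pm1\}^d$ has uniform $k'$-dimensional marginals exactly when every product of between one and $k'$ distinct coordinates has mean zero. By Carathéodory's theorem, some such law is supported on at most $\sum_{i\le k'}\binom di\le e^{m/500}$ points. Define $\Xi_2$ as we did $\Xi_1$, with the same $s^l$ and with this law for $\sigma$. The $k'$-dimensional marginals of $\Xi_1$ and $\Xi_2$ agree.

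The support of $\Gamma*\Xi_2$ has at most $e^{m/100}$ points. At each of them, (9) gives
$$
\mathbb P\big(\Lambda_h>e^{-\|h\|^2/4}\big)\le e^{-\|h\|^2/32}\le e^{-m/64}.
$$
So, w.h.p., $\Lambda_h\le e^{-m/8}\le e^{-15K}$ on the whole support. Lemma 5.4 applies for $k\le k'-q$, and $q=o(m)$. ∎

### 5.6 Proof of the first part of Theorem 3.3

Put $\rho=\lceil200L/\eta^2\rceil$, $\zeta=\eta\sqrt\rho$ and $N=\lfloor n/\rho\rfloor$. Then $200L\le\zeta^2\le201L$ and $N\asymp m/L$.

For $0\le j\le N$, let $U^{(j)}$ be uniform on the vectors with $j$ entries $\pm\zeta$, $n-j\rho$ entries $\pm\eta$, and $j(\rho-1)$ zeros. These measures are symmetric, and $U^{(0)}=U$. All the vectors have squared norm $m$, and $\zeta^2\le m/(4q)$.

Fix a pattern of values on $k'$ coordinates, with $k_1$ entries of size $\zeta$, $k_2$ of size $\eta$ and $k_3$ zeros. In terms of falling factorials, its probability under $U^{(j)}$ is
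$$
2^{-k_1-k_2}\,\frac{(j)_{k_1}(n-j\rho)_{k_2}(j\rho-j)_{k_3}}{(n)_{k'}} .
$$
This is a polynomial in $j$ of degree at most $k'$. It therefore suffices to match moments of $j$. The following lemma, proved in the Appendix, uses nodes clustered at squares, a device from the study of approximate degree [9, 21].

**Lemma 5.5.** *Let $\ell,N$ be positive integers with $I=\lfloor\sqrt{N/(2\ell)}\rfloor\ge1$. There are probability measures $\nu_1,\nu_2$ on $\{0,\dots,N\}$ whose moments of order less than $\ell I$ agree, such that $\nu_1(\{0\})\ge(100N)^{-\ell}$ and $\nu_2$ is supported on $\{\ell,\dots,N\}$.*

Take $\ell=3q$ and $\Xi_i=\sum_j\nu_i(\{j\})U^{(j)}$. Their marginals agree up to order
$$
\ell I-1\asymp\sqrt{qm/L}=n^{1/4}q^{3/4}L^{-1/4},
$$
which is much larger than $q$. Since $100N\le n$, we have $\nu_1(\{0\})\ge e^{-3K}$. Together with (7), this gives the first condition in (8).

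On the support of $\Gamma*\Xi_2$, the vector $h$ has at least $\ell-2q=q$ entries equal to $\pm\zeta$. The event $\mathcal E=\{\|\varepsilon\|_\infty\le\zeta/2\}$ holds w.h.p., and
$$
\mathbb E[\Lambda_h1_{\mathcal E}]=\mathbb P(\|h+\varepsilon\|_\infty\le\zeta/2)\le e^{-q\zeta^2/8}\le e^{-25K}.
$$
Markov's inequality gives the second condition in (8), and Lemma 5.4 applies. ∎

### 5.7 Proof of Theorem 4.1

Let $\theta^*$ be the decreasing rearrangement of $(|\theta_j|)_j$. By symmetry, $\Pi$ is the law of $(s_j\theta^*_{\pi(j)})_j$, where $g=(s,\pi)$ is a uniform signed permutation independent of $\theta^*$.

The laws of $(s_j,\pi(j))_{j\in S}$, for all $S$ of size $q$, are specified by at most $n^q(2n)^q$ linear constraints on the law of $g$. By Carathéodory's theorem, these constraints are met by a law supported on at most $e^{3K}$ signed permutations. Define $\tilde\Pi$ by drawing $g$ from this law, independently of $\theta^*$. The law of $(\theta_S,\theta^*)$ is unchanged for $|S|\le q$. Hence $\tilde\Pi$ is a $q$-twin of $\Pi$, and it satisfies (1) and (2).

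Fix $\theta_0\in\Theta$ and a set $S$ of size $q$ containing its support. For each $g$, the vector $\theta_{S^c}$ lies in a fixed isometric copy of the cone of non-increasing sequences in $\mathbb R^{n-q}$. Let $V_g$ be the norm of the projection of $\varepsilon_{S^c}$ onto this copy. Then
$$
\langle h,\varepsilon\rangle\le(\|\varepsilon_S\|+V_g)\|h\|.
$$
The statistical dimension of the monotone cone is a harmonic number [1], that is, $\mathbb EV_g^2=\sum_{i\le n-q}1/i\le2L$. Since $V_g$ is 1-Lipschitz in $\varepsilon$, Gaussian concentration gives
$$
\mathbb P\big(V_g>\sqrt{2L}+3\sqrt K\big)\le e^{-9K/2}.
$$
Thus $\|\varepsilon_S\|+\max_gV_g\le6\sqrt K$ w.h.p. On this event, $\Lambda_h\le e^{-\|h\|^2/4}$ at every point of the support of $\tilde\Pi$ with $\|h\|\ge24\sqrt K$. By (2), $\tilde\Pi$ is minimax with $M=\max(576,12A)$. ∎

### 5.8 Proof of Proposition 4.2

Let $b=1/2+2/\delta$. The event $n^{-b}/2\le\sqrt\tau\le n^{-b}$ has probability at least $n^{-C}$. Given such a $\tau$, Markov's inequality shows that all coordinates outside the support of $\theta_0$ are at most $n^{-1/2}$ in absolute value, with probability at least $1/2$. By the lower bound on $\mathcal K$, each remaining coordinate independently falls within distance $2$ of $\theta_{0j}$ with probability at least $n^{-C}$. Hence $\Pi(\|h\|^2\le4q+1)\ge n^{-Cq}$, which proves the first part.

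For the second part, assume without loss of generality that $r_n\ge1$. Choose $\tau_n=o(n^{-1/2})$ with $r_n=o(n\tau_n)$. Fix $\tau\le\tau_n$ and put $\theta_j'=\theta_j1\{|\theta_j|\le1\}$. Then $\mathbb P(\theta'\ne\theta)\le n\tau^2\mathbb EZ_1^4\to0$. The chi-square divergence of the law of $\theta'+\varepsilon$ from that of $\varepsilon$ is
$$
\{\mathbb E\cosh(\theta_1'\theta_2')\}^n-1\le\exp\{n\tau^2(\mathbb EZ_1^2)^2\}-1\to0 .
$$
So $\Lambda_{\Pi(\cdot\mid\tau)}\to1$ in $L^1$, uniformly in $\tau\le\tau_n$. It follows that $\int\Lambda_\theta\,d\Pi\ge c\tau_n$ with probability tending to one.

The numerator of the posterior probability has expectation
$$
\Pi(\|\theta\|^2\le r_n)\le\mathbb P\big(\|Z\|^2\le n\mathbb EZ_1^2/2\big)+\mathbb P(\tau\le Cr_n/n)\le Cr_n/n=o(\tau_n),
$$
by Chebyshev's inequality and the bounded density of $\tau$. ∎

## Appendix

### Proof of Lemma 5.2

For an integer $a\ge1$, consider the Hilbert norm $\|v\|_{(a)}^2=(\sum_iv(i))^2+a\|v\|^2$. If $\|v\|_{(a)}\le1$ and $z\in\mathbb C$ has $|z|=a$, then
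$$
\prod_i|1+zv(i)|\le\exp\Big\{\operatorname{Re}(z)\sum_iv(i)+\frac{|z|^2\|v\|^2}2\Big\}\le e^{3a/2}.
$$
The coefficient of $z^a$ in $\prod_i(1+zv(i))$ is $F_a(v,\dots,v)/a!$. Cauchy's estimate gives $|F_a(v,\dots,v)|\le a!\,a^{-a}e^{3a/2}\le e^{3a/2}$.

Banach's theorem [2] states that, for a symmetric multilinear form on a real Hilbert space, the supremum of its absolute value over unit vectors is unchanged if all arguments are required to be equal. Hence
$$
|F_a(v_1,\dots,v_a)|\le e^{3a/2}\prod_l\|v_l\|_{(a)}. \tag{10}
$$

In $F_d(v_1,\dots,v_d)$, fix the indices belonging to those arguments for which $[v_l]_d=\|v_l\|_1$. The sum over the other $a$ indices is $F_a$ evaluated at vectors $v_l'$, obtained by setting at most $d$ entries of $v_l$ to zero. This changes the sum of the entries by at most $\sqrt d\|v_l\|$. So
$$
\|v_l'\|_{(a)}\le\Big|\sum_iv_l(i)\Big|+2\sqrt d\,\|v_l\|\le2[v_l]_d .
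$$
Apply (10), sum absolute values over the fixed indices, and use $2e^{3/2}<9$. ∎

### Proof of Lemma 5.3

Let $b=\lfloor\frac12\sqrt{R/X_0}\rfloor\ge\frac14\sqrt{R/X_0}$. Write $X=R\sin^2\phi$ with $0\le\phi\le\pi/2$. The Fejér kernel
$$
f(X)=\Big(\frac{\sin b\phi}{b\sin\phi}\Big)^2
$$
is a polynomial of degree $b-1$ in $X$, with values in $[0,1]$.

If $X\le X_0$, then $b\phi\le\pi/4$, and $f\ge\{\sin(b\phi)/(b\phi)\}^2\ge3/4$. If $X\ge64X_0$, then $f\le R/(b^2X)\le1/4$. Let $Q(X)$ be the probability that a $\mathrm{Binomial}(8J,f(X))$ variable is at least $4J$. This is a polynomial of degree at most $8Jb$, and Hoeffding's inequality gives the required bounds. ∎

### Proof of Lemma 5.5

Let $\mathcal N=\{\ell i^2+r:1\le i\le I,\ 0\le r<\ell\}$. This is a subset of $\{\ell,\dots,N\}$ with $\ell I$ elements. For every polynomial $f$ of degree less than $\ell I$, Lagrange interpolation gives
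$$
f(0)=\sum_{x\in\mathcal N}c_xf(x),\qquad c_x=\prod_{x'\in\mathcal N\setminus\{x\}}\frac{x'}{x'-x}. \tag{11}
$$

Fix $x=\ell i^2+r$. The $\ell-1$ factors from its own cluster are each at most $N$ in absolute value. Each of the $\ell$ factors from a cluster $j\ne i$ is at most
$$
\frac{j^2+1}{|j^2-i^2|-1}\le\frac{j^2}{|j^2-i^2|}\Big(1+\frac1{j^2}\Big)\Big(1+\frac1{(j-i)^2}\Big)
$$
in absolute value. Moreover,
$$
\prod_{j\le I,\ j\ne i}\frac{j^2}{|j^2-i^2|}=\frac{2(I!)^2}{(I-i)!\,(I+i)!}\le2,\qquad
\prod_{j\ge1}\Big(1+\frac1{j^2}\Big)=\frac{\sinh\pi}{\pi}.
$$
Since $2(\sinh\pi/\pi)^3<100$, we get $|c_x|\le100^\ell N^{\ell-1}$. Hence $\sum_x|c_x|\le(100N)^\ell$.

Write $c_x=c_x^+-c_x^-$ for the positive and negative parts. Taking $f=1$ in (11) shows that $\kappa:=\sum_xc_x^+=1+\sum_xc_x^-$. The probability measures
$$
\nu_1=\frac1\kappa\Big(\delta_0+\sum_xc_x^-\delta_x\Big),\qquad
\nu_2=\frac1\kappa\sum_xc_x^+\delta_x
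$$
have the stated properties. ∎
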